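\documentclass[11pt,fleqn]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}

\title[A short proof for the truncated Fourier transform]{A short proof of the limit theorem for the truncated Fourier transform of non-equidistantly observed L\'evy-driven CARMA processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
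A theorem of Fechner and Stelzer says that the truncated Fourier transform of a L\'evy-driven CARMA process can be recovered by the trapezoidal rule from non-equidistant high-frequency data, and that the approximation is asymptotically normal. We give a short, self-contained proof. Taking expectations against a square integrable random variable turns the state equation into a stable ordinary differential equation, after which each of the two error terms is bounded by elementary calculus. The proof only requires the mesh to tend to zero, with no condition on the number of observations. It also gives an error bound of sharp order, which corrects the bound stated in the original paper.
\end{abstract}
\maketitle

\section{Introduction}

Continuous time autoregressive moving average (CARMA) processes go back to Doob \cite{Doob} in the Gaussian case and to Brockwell \cite{Brockwell} in the case of L\'evy noise. Their periodogram has been examined under several sampling schemes. Fasen and Fuchs \cite{FasenFuchs} treat equidistant observations with vanishing step size. Lii and Masry \cite{LiiMasry} consider stationary processes observed at random times, and recently Bosserhoff, Francisci and Stelzer \cite{BFS} obtained asymptotic normality of the integrated periodogram of a CARMA process under renewal sampling, assuming more than four moments.

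Deterministic non-equidistant grids are the subject of Fechner and Stelzer \cite{FS}, who build on Gillberg's work \cite{Gillberg} on the Gaussian case. They observe a stationary CARMA process $Y$ with finite variance at $N(T)$ points of $[0,T]$ with largest gap $h_{\max}(T)$, and apply the trapezoidal rule to $T^{-1/2}\int_0^TY(t)e^{-i\omega t}dt$. Their main limit theorem \cite[Theorems 3.14 and 3.15]{FS} states that, if
\begin{equation}\label{eq:FScond}
\lim_{T\to\infty}N(T)h_{\max}^3(T)=0,
\end{equation}
then the error tends to zero in $L^2$ and the trapezoidal sum is asymptotically normal. Theirs is the only earlier proof we know of. It uses integration by parts for semimartingales, a moving average representation on the whole line, a stochastic Fubini theorem of Brockwell and Schlemm \cite{BS}, and separate estimates of the resulting kernels for negative and positive times. Three central limit arguments are given, for frequency zero, for one non-zero frequency and for several frequencies. The last of them checks the Lindeberg condition by means of the L\'evy--It\^o decomposition and the Burkholder--Davis--Gundy inequality.

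A different tool is customary in the design of samples for integrals of a process over a fixed interval. There the root mean square error of a quadrature rule is identified with its largest error on a ball of deterministic functions, namely the unit ball of the reproducing kernel Hilbert space. We refer to Sacks and Ylvisaker \cite{SY} and to the monograph of Ritter \cite{Ritter} for this point of view, and to Benhenni and Cambanis \cite{BC} for the exact asymptotics of rules of trapezoidal type.

In this note we borrow that idea, in the elementary form \eqref{eq:dual} below. For a CARMA process the deterministic functions solve a stable linear differential equation with square integrable input. Hence they and their derivatives are bounded in $L^2(0,\infty)$, and this single fact controls all errors, uniformly in $T$. The remaining step is one expansion of a characteristic function, which covers all frequencies together. Of stochastic calculus only the isometry for deterministic integrands is needed, and no result of \cite{FS} is used. We obtain the complete limit theorem, jointly in the frequencies, without stationarity and with \eqref{eq:FScond} weakened to $h_{\max}(T)\to0$.

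In \cite{FS} the limit theorem is derived from a quadrature estimate, Theorem 3.9 there. We do not reprove that estimate as stated, because it fails for the Ornstein--Uhlenbeck process. Our Theorem \ref{thm:error} takes its place. (All references to and comments on \cite{FS} concern the arXiv version.)

The model is set up in Section \ref{sec2}. Section \ref{sec3} contains the whole proof, first for continuous and then for discrete observations, and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec4}, on which the proof does not depend, gives the counterexample just mentioned and proves the assertions of \cite[Theorem 3.9]{FS} under suitable additional hypotheses.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $^\top$ for transposition. For a function on $[0,\infty)$ the symbol $\|\cdot\|_r$ stands for the norm of $L^r(0,\infty)$, while $\|U\|_{L^2}=(\E|U|^2)^{1/2}$ for a random vector $U$. Convergence in distribution is written $\stackrel{d}{\to}$, and $\operatorname{Exp}(\lambda)$ is the exponential law with mean $\lambda$. Laws with variance zero are understood as point masses. The letter $C$ denotes constants which may change from line to line and depend only on the model, never on $T$ or on the grid. Any further dependence is shown by a subscript.

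\section{Preliminaries}\label{sec2}

Fix integers $p>q\geq0$ and real polynomials
\[
a(z)=z^p+a_1z^{p-1}+\dots+a_p,\qquad b(z)=b_0+b_1z+\dots+b_{p-1}z^{p-1},
\]
where $b$ has degree $q$. Let $\A\in\R^{p\times p}$ have ones on the superdiagonal, last row $[-a_p,\dots,-a_1]$ and zeros elsewhere. Put $\e=[0,\dots,0,1]^\top$ and $\bb=[b_0,\dots,b_{p-1}]^\top$. The CARMA$(p,q)$ process driven by a real L\'evy process $L$ is
\begin{equation}\label{eq:model}
Y(t)=\bb^\top\X(t),\qquad \X(t)=e^{\A t}\X(0)+\int_0^te^{\A(t-u)}\e\,dL(u),\qquad t\geq0.
\end{equation}
Thus $\X$ is the c\`adl\`ag, $\R^p$-valued solution of $d\X(t)=\A\X(t)dt+\e\,dL(t)$.

\begin{assumption}\label{ass:L}
$L(1)$ has mean zero and finite variance $\sigma^2$.
\end{assumption}

\begin{assumption}\label{ass:A}
The spectrum of $\A$ lies in the open left half-plane.
\end{assumption}

\begin{assumption}\label{ass:X}
$\E|\X(0)|^2<\infty$.
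\end{assumption}

These three assumptions are in force throughout. The first gives the isometry
\begin{equation}\label{eq:iso}
\Big\|\int_0^\infty f\,dL\Big\|_{L^2}=\sigma\|f\|_2
\end{equation}
for real or complex $f\in L^2(0,\infty)$. By the second, $k(t):=|e^{\A t}|$ decays exponentially. Together with the third this yields
\begin{equation}\label{eq:bounded}
\sup_{t\geq0}\|\X(t)\|_{L^2}\leq\|k\|_\infty\|\X(0)\|_{L^2}+\sigma\|k\|_2<\infty .
\end{equation}
The stationary setting of \cite{FS} is a special case. There $\X(0)$ is independent of $L$ and has the law of $\int_0^\infty e^{\A u}\e\,dL(u)$, which is square integrable by \eqref{eq:iso}.

Direct multiplication shows that $(zI-\A)[1,z,\dots,z^{p-1}]^\top=a(z)\e$. For $\omega\in\R$ the matrix $i\omega I-\A$ is invertible, so $a(i\omega)\neq0$ and
\begin{equation}\label{eq:H}
H(\omega):=\frac{b(i\omega)}{a(i\omega)}=\bb^\top(i\omega I-\A)^{-1}\e .
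\end{equation}

Finally, we call a complex random variable $\xi$ with $\|\xi\|_{L^2}\leq1$ a \emph{test variable}. Every square integrable complex random variable $U$ satisfies
\begin{equation}\label{eq:dual}
\|U\|_{L^2}=\sup\big\{|\E[\xi U]|:\ \xi\text{ is a test variable}\big\},
\end{equation}
by the Cauchy--Schwarz inequality and the choice of $\xi$ proportional to $\overline U$.

\section{Limit behaviour of the Fourier transform}\label{sec3}

For $T>0$ and $\omega\in\R$ the truncated Fourier transforms of the process and of the noise are
\[
\F_T(Y)(\omega):=\frac1{\sqrt T}\int_0^Te^{-i\omega t}Y(t)\,dt,\qquad
Z_T(\omega):=\frac1{\sqrt T}\int_0^Te^{-i\omega t}\,dL(t).
\]

\subsection{The Truncated Fourier Transform under Continuous Observation}

We start with the lemma on which both error estimates rest. It says that a test variable replaces the noise by a square integrable function.

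\begin{lemma}\label{lem:ode}
Let $\xi$ be a test variable and put $\x(t):=\E[\xi\X(t)]$. There is $\varphi\in L^2(0,\infty)$ such that
\begin{equation}\label{eq:riesz}
\E\Big[\xi\int_0^\infty f\,dL\Big]=\int_0^\infty f(u)\varphi(u)\,du,\qquad f\in L^2(0,\infty).
\end{equation}
The function $\x$ is locally absolutely continuous and, with $C$ independent of $\xi$,
\begin{equation}\label{eq:ode}
\x'=\A\x+\e\varphi\quad\text{a.e.},\qquad \|\x\|_\infty+\|\x\|_2+\|\x'\|_2\leq C .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:iso} the left side of \eqref{eq:riesz} is a linear functional of $f$ with norm at most $\sigma$. The Riesz representation theorem provides $\varphi$, with $\|\varphi\|_2\leq\sigma$. Multiplying \eqref{eq:model} by $\xi$ and taking expectations we get
\[
\x(t)=e^{\A t}\x(0)+\int_0^te^{\A(t-u)}\e\,\varphi(u)\,du ,
\]
which gives the absolute continuity and the differential equation. The bound on $\|\x\|_\infty$ follows from \eqref{eq:bounded}. Young's convolution inequality gives $\|\x\|_2\leq\|k\|_2|\x(0)|+\|k\|_1\sigma$, and then $\|\x'\|_2\leq|\A|\,\|\x\|_2+\sigma$.
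\end{proof}

By \eqref{eq:bounded} and the ordinary Fubini theorem we also have, for continuous $F$,
\begin{equation}\label{eq:fub}
\E\Big[\xi\int_0^TF(t)Y(t)\,dt\Big]=\int_0^TF(t)\,\bb^\top\x(t)\,dt .
\end{equation}
As a first application we compare the two transforms. The comparison itself is taken from \cite[Lemmas 3.1 and 3.4]{FS}; here it needs only the product rule for functions.

\begin{lemma}\label{lem:boundary}
For $\omega\in\R$ we have $\|\F_T(Y)(\omega)-H(\omega)Z_T(\omega)\|_{L^2}\leq C_\omega/\sqrt T$.
\end{lemma}

\begin{proof}
Take $\xi$, $\x$ and $\varphi$ as in Lemma \ref{lem:ode}. Then
\[
\big(e^{-i\omega t}\x(t)\big)'=e^{-i\omega t}\big(\e\varphi(t)-(i\omega I-\A)\x(t)\big)\quad\text{a.e.}
\]
Integrate over $[0,T]$ and multiply by $\bb^\top(i\omega I-\A)^{-1}$. By \eqref{eq:H}, \eqref{eq:riesz} and \eqref{eq:fub} the result is
\[
\bb^\top(i\omega I-\A)^{-1}\big(e^{-i\omega T}\x(T)-\x(0)\big)
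=\sqrt T\,\E\big[\xi\big(H(\omega)Z_T(\omega)-\F_T(Y)(\omega)\big)\big].
\]
The left side has modulus at most $C_\omega$ by \eqref{eq:ode}. Now apply \eqref{eq:dual}.
\end{proof}

To describe the limit law, let $W_0\sim\mathcal N(0,\sigma^2)$ be real and let $W_1,W_2,\dots$ be complex, with real and imaginary parts distributed as $\mathcal N(0,\sigma^2/2)$. All these real variables are taken to be independent.

\begin{theorem}\label{thm:cont}
Let $0=\omega_0<\omega_1<\dots<\omega_d$. Then, as $T\to\infty$,
\[
\big[\F_T(Y)(\omega_l)\big]_{l=0,\dots,d}\stackrel{d}{\to}\big[H(\omega_l)W_l\big]_{l=0,\dots,d}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:boundary} and Slutsky's theorem it suffices to show $[Z_T(\omega_l)]_l\stackrel{d}{\to}[W_l]_l$. Write $\E e^{ivL(t)}=e^{t\psi(v)}$, where $\psi$ is continuous and $\psi(0)=0$. Assumption \ref{ass:L} gives $\psi(v)=-\sigma^2v^2/2+o(v^2)$ as $v\to0$. For continuous $f\colon[0,T]\to\R$ we have the classical formula (cf.\ \cite{RR})
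\[
\E\exp\Big(i\int_0^Tf\,dL\Big)=\exp\int_0^T\psi(f(t))\,dt .
\]
Indeed, for step functions it expresses the independence and stationarity of the increments, and it passes to uniform limits by \eqref{eq:iso} and the continuity of $\psi$.

For real numbers $c_l$ and $s_l$ consider
\[
S_T:=c_0Z_T(0)+\sum_{l=1}^d\big(c_l\Re Z_T(\omega_l)+s_l\Im Z_T(\omega_l)\big)=\frac1{\sqrt T}\int_0^TP\,dL,
\]
where $P(t)=c_0+\sum_{l=1}^d(c_l\cos\omega_lt-s_l\sin\omega_lt)$. Since $P$ is bounded,
\[
\int_0^T\psi\Big(\frac{P(t)}{\sqrt T}\Big)dt=-\frac{\sigma^2}{2T}\int_0^TP(t)^2dt+o(1)
\to-\frac{\sigma^2}2\Big(c_0^2+\frac12\sum_{l=1}^d(c_l^2+s_l^2)\Big),
\]
the last bracket being the constant term of the trigonometric polynomial $P^2$. Thus $\E e^{iS_T}$ converges to the joint characteristic function of $W_0$, $\Re W_l$ and $\Im W_l$, and L\'evy's continuity theorem finishes the proof.
\end{proof}

\subsection{The Trapezoidal Approximation on Non-equidistant Grids and Its Limit Law}

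For each $T$ let $0=t_0<t_1<\dots<t_{N(T)-1}=T$ be a deterministic grid. Put $h_j:=t_{j+1}-t_j$ and $h_{\max}(T):=\max_jh_j$, where $j$ always runs from $0$ to $N(T)-2$. We denote the trapezoidal rule and its error by
\[
Q_T(f):=\sum_j\frac{h_j}2\big(f(t_j)+f(t_{j+1})\big),\qquad R_T(f):=Q_T(f)-\int_0^Tf(t)\,dt .
\]

\begin{theorem}\label{thm:error}
Let $F\colon[0,\infty)\to\C$ be continuously differentiable, with $F$ and $F'$ bounded. Then for every $T>0$ and every grid
\[
\|R_T(FY)\|_{L^2}^2\leq C\big(\|F\|_\infty+\|F'\|_\infty\big)^2\sum_jh_j^3 .
\]
\end{theorem}

\begin{proof}
Let $\kappa(t):=t-(t_j+t_{j+1})/2$ for $t\in[t_j,t_{j+1})$; this is the classical Peano kernel of the rule. For absolutely continuous $f$, integration by parts on each cell gives
\[
R_T(f)=\int_0^T\kappa(t)f'(t)\,dt,\qquad\text{and}\qquad\int_0^T\kappa(t)^2dt=\frac1{12}\sum_jh_j^3 .
\]
Take $\xi$ and $\x$ as in Lemma \ref{lem:ode} and put $f:=F\,\bb^\top\x$. By \eqref{eq:fub} and the Cauchy--Schwarz inequality,
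\[
\big|\E[\xi R_T(FY)]\big|^2=|R_T(f)|^2\leq\frac{\|f'\|_2^2}{12}\sum_jh_j^3 .
\]
By \eqref{eq:ode} we have $\|f'\|_2\leq C(\|F\|_\infty+\|F'\|_\infty)$, and \eqref{eq:dual} gives the claim.
\end{proof}

We come to the main result. It concerns the statistic of \cite{FS},
\[
\TT_T(Y)(\omega):=\frac1{\sqrt T}\,Q_T(F_\omega Y),\qquad F_\omega(t):=e^{-i\omega t}.
\]

\begin{theorem}\label{thm:main}
Let $Y$ be given by \eqref{eq:model} under Assumptions \ref{ass:L}, \ref{ass:A} and \ref{ass:X}. Suppose that
\[
\Delta(T):=\frac1T\sum_jh_j^3\to0\quad\text{as }T\to\infty .
\]
This holds whenever $h_{\max}(T)\to0$, and in particular under \eqref{eq:FScond}. Then, as $T\to\infty$:
\begin{enumerate}
\item[(i)] For every $\omega\in\R$ the difference $\TT_T(Y)(\omega)-\F_T(Y)(\omega)$ tends to zero in $L^2$ and in probability. More precisely,
\[
\|\TT_T(Y)(\omega)-\F_T(Y)(\omega)\|_{L^2}^2\leq C(1+|\omega|)^2\Delta(T).
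\]
\item[(ii)] For $0=\omega_0<\omega_1<\dots<\omega_d$,
\[
\big[\TT_T(Y)(\omega_l)\big]_{l=0,\dots,d}\stackrel{d}{\to}\big[H(\omega_l)W_l\big]_{l=0,\dots,d}.
\]
\item[(iii)] For $\omega\neq0$,
\begin{align*}
\begin{bmatrix}\Re\,\TT_T(Y)(\omega)\\ \Im\,\TT_T(Y)(\omega)\end{bmatrix}
&\stackrel{d}{\to}\mathcal N\Big(0,\frac{\sigma^2}2\Big|\frac{b(i\omega)}{a(i\omega)}\Big|^2I_{2\times2}\Big),\\
|\TT_T(Y)(\omega)|^2&\stackrel{d}{\to}\operatorname{Exp}\Big(\sigma^2\Big|\frac{b(i\omega)}{a(i\omega)}\Big|^2\Big).
\end{align*}
At finitely many distinct positive frequencies the convergence is joint and the limits are independent.
\item[(iv)] At frequency zero,
\[
\TT_T(Y)(0)\stackrel{d}{\to}\mathcal N\Big(0,\sigma^2\frac{b(0)^2}{a(0)^2}\Big),\qquad
\frac1{\sigma^2}\Big|\frac{a(0)\TT_T(Y)(0)}{b(0)}\Big|^2\stackrel{d}{\to}\chi^2(1),
\]
the latter whenever it is defined, that is, for $\sigma b(0)\neq0$.
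\end{enumerate}
\end{theorem}

\begin{proof}
Since $\sum_jh_j=T$, we have $\Delta(T)\leq h_{\max}^2(T)\leq(N(T)h_{\max}^3(T))^{2/3}$, which justifies the remark on the hypothesis. Part (i) is Theorem \ref{thm:error} for $F=F_\omega$, divided by $T$. Part (ii) follows from (i), Theorem \ref{thm:cont} and Slutsky's theorem.

Multiplication by $H(\omega_l)$ is a rotation of $\C=\R^2$ followed by a dilation. Hence for $l\geq1$ the variable $H(\omega_l)W_l$ has the law $\mathcal N(0,\frac12\sigma^2|H(\omega_l)|^2I_{2\times2})$. As $\chi^2(2)=\operatorname{Exp}(2)$, the continuous mapping theorem gives (iv), and (iii) for $\omega>0$. For $\omega<0$ use $\TT_T(Y)(\omega)=\overline{\TT_T(Y)(-\omega)}$.
\end{proof}

\section{An illustrative example and the order of the error}\label{sec4}

For a twice continuously differentiable $F$ with bounded second derivative, \cite[Theorem 3.9]{FS} asserts the bound
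\begin{equation}\label{eq:FSbound}
\|R_T(FY)\|_{L^2}^2\leq C_1(C_2+T)N(T)^2h_{\max}^6(T)
\end{equation}
and, as a consequence, the implication
\begin{equation}\label{eq:FSimpl}
TN(T)^2h_{\max}^6(T)\to0\quad\Longrightarrow\quad\|R_T(FY)\|_{L^2}\to0 .
\end{equation}
We examine both with the standard device for lower bounds in quadrature, a function which vanishes at all nodes.

\begin{example}\label{ex:OU}
Let $Y$ be the stationary Ornstein--Uhlenbeck type process with $a(z)=z+1$, $b(z)=1$ and $\sigma=1$. For $T,n\in\N$ take the grid $t_j=j/n$, so that $N(T)=nT+1$. Put
\[
y(t):=\sin^2(\pi nt),\qquad \eta:=\int_0^T(y'+y)\,dL .
\]
Then $\|\eta\|_{L^2}\leq(\pi n+1)\sqrt T\leq5n\sqrt T$. Since $\X(0)$ is independent of $L$, the isometry gives
\[
\E[\eta Y(t)]=\int_0^te^{-(t-u)}\big(y'(u)+y(u)\big)\,du=y(t),\qquad 0\leq t\leq T .
\]
As $y$ vanishes on the grid, $\E[\eta R_T(FY)]=R_T(Fy)=-\int_0^TFy\,dt$. Therefore
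\[
\|R_T(FY)\|_{L^2}\geq\frac1{5n\sqrt T}\Big|\int_0^TF(t)\sin^2(\pi nt)\,dt\Big| .
\]

For $F=1$ the integral equals $T/2$, so
\[
\|R_T(Y)\|_{L^2}^2\geq\frac{T}{100n^2}=\frac1{100}\sum_jh_j^3 .
\]
Thus Theorem \ref{thm:error} is sharp up to the constant. If we choose $n=T^2$, this lower bound is $T^{-3}/100$, whereas the right side of \eqref{eq:FSbound} is $O(T^{-5})$. Hence \eqref{eq:FSbound} fails.

For $F(t)=t$ the integral equals $T^2/4$. With $n=T$ we get $\|R_T(FY)\|_{L^2}\geq\sqrt T/20$, although $TN(T)^2h_{\max}^6(T)=O(1/T)$. Hence \eqref{eq:FSimpl} can fail if $F$ is unbounded.
\end{example}

The first failure arises because the argument in \cite{FS} applies the error bound for smooth integrands to $s\mapsto F(s)\bb^\top e^{\A(s-u)}\e$ on $[u,T]$, where $u$ is in general not a node. Extended by zero, this integrand has a jump of size $F(u)b_{p-1}$ at $u$. The next result recovers \eqref{eq:FSimpl} for bounded $F$, and \eqref{eq:FSbound} if in addition there is no jump. Vector-valued $F$, as allowed in \cite{FS}, is treated coordinate by coordinate.

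\begin{prop}\label{prop:repair}
Let $F\colon[0,\infty)\to\C$ be twice continuously differentiable, with $F$ and $F''$ bounded. Then \eqref{eq:FSimpl} holds. If moreover $q\leq p-2$, then for $T\geq1$
\[
\|R_T(FY)\|_{L^2}^2\leq C_F\sum_jh_j^5\leq C_F\,TN(T)^2h_{\max}^6(T).
\]
\end{prop}

\begin{proof}
Taylor's formula gives $\|F'\|_\infty\leq2\|F\|_\infty+\frac12\|F''\|_\infty$. Write $N=N(T)$ and $h=h_{\max}(T)$, and let $T\geq1$. Since $Nh\geq T$, we have $(\sum_jh_j^3)^2\leq T^2h^4\leq TN^2h^6$. So \eqref{eq:FSimpl} follows from Theorem \ref{thm:error}.

Now let $q\leq p-2$ and take $\xi$ and $\x$ as in Lemma \ref{lem:ode}. Then $\bb^\top\e=0$, so $(\bb^\top\x)'=\bb^\top\A\x$ is again locally absolutely continuous, with derivative $\bb^\top\A\x'$. By \eqref{eq:ode} the function $f=F\,\bb^\top\x$ satisfies $\|f''\|_2\leq C_F$. A second integration by parts in $R_T(f)=\int_0^T\kappa f'\,dt$ yields
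\[
R_T(f)=\frac12\sum_j\int_{t_j}^{t_{j+1}}(t-t_j)(t_{j+1}-t)f''(t)\,dt ,
\]
whence $|R_T(f)|^2\leq\frac1{120}\|f''\|_2^2\sum_jh_j^5$. The first inequality now follows from \eqref{eq:fub} and \eqref{eq:dual}. The second holds because $\sum_jh_j^5\leq Th^4$ and $Nh\geq1$.
\end{proof}

\section{Conclusion and Outlook}

The limit theorem of Fechner and Stelzer has been reduced to the stability of the equation $\x'=\A\x+\e\varphi$ and to the second order expansion of the L\'evy exponent. Lemma \ref{lem:boundary} and Theorem \ref{thm:error} combine to the finite sample bound
\[
\|\TT_T(Y)(\omega)-H(\omega)Z_T(\omega)\|_{L^2}\leq C_\omega\big(T^{-1/2}+h_{\max}(T)\big),
\]
in which the time horizon and the mesh enter separately and the number of observations does not appear. Since the dependence on the frequency in Theorem \ref{thm:main}(i) is explicit, that estimate may also be of use for smoothed periodograms on deterministic non-equidistant grids. We have not pursued this here.

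\end{document}
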